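# A Short Proof of the Efficient Influence Curve Formula for Marginal Variable Importance

Claude

*Autonomous unpublished manuscript*

## Abstract

Theorem 1 of van der Laan (2005) gives the efficient influence curve of the marginal importance of a discrete variable in the nonparametric model. We prove it in two steps: 1) an exact expression for the increment of the parameter, and 2) dominated convergence. No regression or conditional density is differentiated, no score is decomposed, and no remainder is bounded. One argument covers both cases of the theorem. Beyond the original positivity condition, we assume only that the stated formula is defined and has finite variance. The derivative is obtained along all quadratic mean differentiable submodels whose likelihood ratios are bounded away from zero and infinity, and every score arises from such a submodel. Some restriction on the submodels is unavoidable. A separate argument replaces ours by a uniform bound on the conditional second moment of the outcome, provided the inverse probability weight is square integrable.

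# 1 Introduction

In a prediction problem one often wants to report how much the predicted outcome depends on a single input variable, together with a confidence interval. Van der Laan (2005) proposed to treat this importance as a real valued parameter and to estimate it by means of its efficient influence curve. Theorem 1 of that article, on which its marginal estimators and tests are based, gives a formula for this curve and is stated there without proof. Our purpose is to give as elementary a proof as we can.

Let $O=(W,A,Y)\sim P_0$, where $A$ is discrete and $Y$ is integrable. Put $X=(A,W)$ and fix a level $a\neq0$ of $A$. We write $Pf=\int f\,dP$, and $\|\cdot\|$ for the norm of $L^2(P_0)$. Let
$$\theta_P(X)=E_P(Y\mid X),\qquad \theta_0=\theta_{P_0},\qquad \Pi_0(b\mid W)=P_0(A=b\mid W).$$

Split $W=(W_1,W_2)$, and let $P^*(\cdot\mid W_2)$ be a known conditional distribution for $W_1$. Let $P^*$ be the distribution of $W$ that combines it with the marginal of $W_2$ under $P$. For a function $f$ of $X$, define
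$$\bar f(W_2)=\int\{f(a,w_1,W_2)-f(0,w_1,W_2)\}\,dP^*(w_1\mid W_2).$$
The marginal variable importance is
$$\Psi(P)=E_{P^*}\{\theta_P(a,W)-\theta_P(0,W)\}=P\bar\theta_P,\qquad \psi_0=\Psi(P_0).$$
The original theorem has a second case, in which $P^*$ is the distribution of $W$ under $P$. We obtain it by taking $W_2=W$ and $W_1$ constant, so it needs no separate treatment.

Throughout we assume the identifiability condition of the original theorem,
$$\Pi_0(a\mid W)\,\Pi_0(0\mid W)>0\qquad P_0^*\text{-a.e.}$$
We also assume that the objects appearing in that theorem exist. That is, $\theta_0(a,W)-\theta_0(0,W)$ is $P_0^*$-integrable, and there is a density
$$r_0(W)=\frac{dP^*(W_1\mid W_2)}{dP_0(W_1\mid W_2)}$$
of $P_0^*$ with respect to the true distribution of $W$. In the second case $r_0=1$. The weight and the residual are
$$H_0(X)=r_0(W)\left\{\frac{I(A=a)}{\Pi_0(a\mid W)}-\frac{I(A=0)}{\Pi_0(0\mid W)}\right\},\qquad R=Y-\theta_0(X),$$
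with $0/0=0$. In this notation the formula to be proved is
$$IC^*=\bar\theta_0-\psi_0+H_0R. \tag{1}$$

A submodel $P_t$ with densities $p_t$ relative to a measure $\mu$ is *quadratic mean differentiable* with score $s$ if $(\sqrt{p_t}-\sqrt{p_0})/t\to\frac12s\sqrt{p_0}$ in $L^2(\mu)$. Let $L_0^2(P_0)$ be the space of square integrable functions with mean zero. To show that $IC^*\in L_0^2(P_0)$ is the canonical gradient in the nonparametric model, one has to exhibit, for every $s\in L_0^2(P_0)$, a submodel with score $s$ along which
$$\frac{d}{dt}\Psi(P_t)\Big|_{t=0}=P_0(IC^*s); \tag{2}$$
see van der Vaart (1998, Section 25.3).

## 1.1 Two examples on the meaning of the theorem.

Firstly, a gradient is square integrable by definition, and positivity does not guarantee this for (1). Take the second case, with $W$ uniform on $(0,1)$, $A$ binary, $\Pi_0(1\mid W)=W$, and $Y$ an independent random sign. Then $P_0(IC^*)^2=E\{1/W+1/(1-W)\}=\infty$. Finite variance must therefore be read as a hypothesis of the theorem.

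Secondly, in the unrestricted model (2) cannot hold along every quadratic mean differentiable submodel, whatever $P_0$ is. For $t\ne0$, draw $O$ from $P_0$ and, if $A=a$, add $|t|^{-3}$ to $Y$ with probability $|t|^3$. The resulting distribution $P_t$ satisfies $\int(\sqrt{p_t}-\sqrt{p_0})^2d\mu\le2|t|^3$, so the score is zero. Yet $\Psi(P_t)=\psi_0+1$. Either the submodels or the model must therefore be restricted.

## 1.2 Summary and organization.

Section 2 reviews earlier derivations and says what we take from them. Section 3 contains the complete proof of the theorem, assuming that $IC^*$ has finite variance and using submodels with likelihood ratios bounded above and below. It relies on no result from the literature on influence curves.

The next two sections are supplements. Section 4 obtains (2) along every quadratic mean differentiable submodel on which $E_{P_t}(Y^2\mid X)$ is uniformly bounded, provided $H_0$ is square integrable. Section 5 applies the identity of Section 3 to covariate-adjusted importance, for a bounded smooth working model with a unique nondegenerate best fit.

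# 2 Nonparametric model: earlier derivations of the influence curve.

In its second case, formula (1) goes back to Robins, Rotnitzky and Zhao (1994) and Hahn (1998). The classical derivation factorizes the density, splits the score accordingly, and differentiates the factors under the integral sign; Levy (2019, Section 4.2) gives the details. A variant projects an inverse probability weighted gradient onto a tangent space (van der Laan and Robins, 2003).

One can find the formula quickly by treating the data as discrete, or by differentiating towards a point mass (Hines et al., 2022; Kennedy, 2022; Balkus, Testa and Hejazi, 2026). For continuous $W$ such a path has no score, so (2) still has to be verified.

The weight $H_0$ is a Riesz representer. Its use for functionals of a regression is developed in Newey (1994), Hirshberg and Wager (2021) and Chernozhukov, Newey and Singh (2022). Recent treatments include Kormos and van der Vaart (2026) and Waagepetersen et al. (2026). Luedtke (2024) obtains gradients from a chain rule, after proving that each building block is differentiable. Chen, Kennedy and Balakrishnan (2026) differentiate an orthogonal estimating equation along submodels on which the target and the nuisance parameters are differentiable. They then pass to other submodels by a Lipschitz argument of Luedtke and Chung (2024).

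Closest to our proof is the von Mises expansion with a product remainder (Kennedy, 2022, Section 3.2; Rotnitzky, Smucler and Robins, 2021). With $H_P$ denoting the weight under $P$, it reads
$$\Psi(P)-\psi_0=(P-P_0)IC^*+P\{(H_P-H_0)(\theta_P-\theta_0)\}.$$
One then shows that the last term is $o(t)$ along a submodel, by controlling how both nuisance parameters move.

Our Result 1 is this expansion with the remainder absorbed into the linear term. Equivalently, it is double robustness (van der Laan, 2005, Result 1) used twice for the pair $(\theta_0,H_P)$: the regression is correct under $P_0$, and the weight is correct under $P$. The algebra is thus known, although we prove what we use. The simplification is that in this form the identity leaves almost nothing to do. The regression $\theta_P$ has disappeared, and the weight only has to converge, at no particular rate. We have not seen the theorem proved in this way.

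# 3 Marginal variable importance, submodels with bounded likelihood ratios.

We say that a submodel has *bounded likelihood ratios* and score $s$ if, for some constant $C$,
$$dP_t=(1+ts_t)\,dP_0,\qquad C^{-1}\le1+ts_t\le C,\qquad \|s_t-s\|\to0\ \text{ as }t\to0. \tag{3}$$
These are exactly the quadratic mean differentiable submodels whose likelihood ratios $L_t=dP_t/dP_0$ are uniformly bounded away from zero and infinity. Indeed, $s_t$ is $(\sqrt{L_t}-1)/t$ times the factor $1+\sqrt{L_t}$, which is bounded, at least 1, and tends to 2 in probability.

The usual submodels $(1+ts)\,dP_0$ with bounded $s$ satisfy (3) for small $t$. An arbitrary $s\in L_0^2(P_0)$ is obtained by letting $s_t$ be $sI(|ts|\le1/4)$ minus its mean, for which $|ts_t|\le1/2$.

**Theorem 1** *Assume the identifiability and existence conditions of Section 1, and that $IC^*$ has finite variance. Then (2) holds along every submodel satisfying (3). Consequently $\Psi$ is path-wise differentiable at $P_0$ in the nonparametric model, with canonical gradient $IC^*$.*

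We first record two facts. Since $\bar\theta_0$ and $IC^*$ are integrable, so is $H_0R$, and $E_0(H_0R\mid X)=0$. Hence $\bar\theta_0-\psi_0=E_0(IC^*\mid X)$. It follows that $IC^*$ has mean zero and that $\bar\theta_0$ and $H_0R$ are both square integrable.

Secondly, conditioning on $W$ and using positivity gives, for $f\ge0$ and $b\in\{a,0\}$,
$$P_0\left\{\frac{r_0(W)I(A=b)}{\Pi_0(b\mid W)}f(X)\right\}=E_{P_0^*}f(b,W).$$
Thus, whenever $H_0f$ is integrable, $f(a,W)$ and $f(0,W)$ are $P_0^*$-integrable and
$$P_0(H_0f)=P_0\bar f. \tag{4}$$

**Result 1** *Assume the conditions of Theorem 1. Let $dP=L\,dP_0$ with $C^{-1}\le L\le C$, and put $\rho=E_0(L\mid W_2)/E_0(L\mid X)$. Then $\Psi(P)$ is well defined, and*
$$\Psi(P)-\psi_0=(P-P_0)\{\bar\theta_0+\rho H_0R\}. \tag{5}$$

**Proof.** The bounds on $L$ imply that $P$ and $P_0$ have the same null sets and the same integrable functions, and likewise $P^*$ and $P_0^*$. If $H_0f$ is integrable, then by conditioning on $X$, applying (4) to $E_0(L\mid W_2)f$, and conditioning on $W_2$,
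$$P(\rho H_0f)=P_0\{E_0(L\mid W_2)H_0f\}=P_0\{E_0(L\mid W_2)\bar f\}=P\bar f. \tag{6}$$
Take $f=\theta_P-\theta_0$, for which $H_0f=E_P(H_0R\mid X)$ is integrable. Then $\Psi(P)=P\bar\theta_0+P\bar f$ is well defined, and (6) gives
$$\Psi(P)=P\{\bar\theta_0+\rho H_0R\}.$$
On the other hand $\psi_0=P_0\{\bar\theta_0+\rho H_0R\}$, because $E_0(R\mid X)=0$. Subtracting gives (5). $\square$

**Proof of Theorem 1.** Apply (5) to $P_t$ and divide by $t$:
$$\frac{\Psi(P_t)-\psi_0}{t}=P_0\big[s_t\{\bar\theta_0+\rho_tH_0R\}\big],\qquad \rho_t=\frac{1+tE_0(s_t\mid W_2)}{1+tE_0(s_t\mid X)}.$$
We have $0<\rho_t\le C^2$, and $\rho_t\to1$ in probability because $\|s_t\|$ stays bounded. By dominated convergence, $\rho_tH_0R\to H_0R$ in $L^2(P_0)$. The difference quotient therefore tends to $P_0\{s(\bar\theta_0+H_0R)\}$, which equals $P_0(IC^*s)$ since $P_0s=0$. The scores fill $L_0^2(P_0)$, so this gradient is unique and hence canonical. $\square$

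# 4 Marginal variable importance, bounded conditional second moments, arbitrary submodels.

Some authors restrict the model and then require (2) along every quadratic mean differentiable submodel within it. The following theorem covers this convention, in particular for models with a bounded outcome. It does not require $\Pi_0$ to be bounded away from zero, or $P_t$ to be equivalent to $P_0$. Its proof is more conventional than that of Theorem 1, and our claim of simplicity does not rest on it.

**Theorem 2** *Assume the identifiability and existence conditions of Section 1, and that $P_0H_0^2<\infty$. Let $P_t$ be a quadratic mean differentiable submodel with score $s$ on which $\Psi$ is well defined. Suppose that $E_{P_t}(Y^2\mid X)\le K$, $P_t$-a.e., for a constant $K$ and all $t$ including 0. Then $IC^*$ has finite variance and (2) holds.*

We use a variant of the standard rule for differentiating a mean.

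**Result 2** *Let $P_t$ be quadratic mean differentiable with score $s$. If $f_t\to f_0$ in $P_0$-probability and $\sup_t(P_t+P_0)f_t^2<\infty$, then $(P_t-P_0)f_t/t\to P_0(f_0s)$.*

**Proof.** The quotient is the inner product in $L^2(\mu)$ of $(\sqrt{p_t}-\sqrt{p_0})/t$ and $f_t(\sqrt{p_t}+\sqrt{p_0})$. The second factor has bounded norm, so the first may be replaced by $\frac12s\sqrt{p_0}$ with error $o(1)$. This leaves $P_0(sg_t)$, where $g_t=\frac12f_t(1+\sqrt{p_t/p_0})$.

The functions $g_t$ are bounded in $L^2(P_0)$ and tend to $f_0$ in probability. By uniform integrability they converge in $L^1(P_0)$, and therefore weakly in $L^2(P_0)$. $\square$

**Proof of Theorem 2.** The variance is finite because $|\bar\theta_0|\le2\sqrt K$ and $P_0(H_0R)^2\le KP_0H_0^2$. Choose versions $\theta_t$ of the regressions with $\theta_t^2\le K$ everywhere, and put $\delta_t=\theta_t-\theta_0$. By (4),
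$$\Psi(P_t)-\psi_0=(P_t-P_0)\bar\theta_t+P_0(H_0\delta_t). \tag{7}$$
For bounded $h=h(X)$, conditioning on $X$ gives
$$P_0(h\delta_t)=(P_t-P_0)\{h(Y-\theta_t)\}. \tag{8}$$

Let $d_t=\|\sqrt{p_t}-\sqrt{p_0}\|_{L^2(\mu)}=O(|t|)$. Under both $P_t$ and $P_0$, the conditional second moment of $Y-\theta_t$ is at most $4K$. Taking $h=\delta_t$ in (8) and using the Cauchy–Schwarz inequality,
$$\|\delta_t\|^2\le2\sqrt K\,d_t\big(\|\delta_t\|+\|\delta_t\|_{L^2(P_t)}\big)\le2\sqrt K\,d_t\big(2\|\delta_t\|+2\sqrt K\,d_t\big).$$
Hence $\|\delta_t\|\le5\sqrt K\,d_t=O(|t|)$.

Result 2 and (8) now give $P_0(h\delta_t)/t\to P_0(hRs)$ for bounded $h$. Both sides are bounded in absolute value by a constant times $\|h\|$, uniformly in small $t$. The limit therefore extends to all square integrable $h(X)$, and in particular to $H_0$.

Finally, $\bar\theta_t$ is uniformly bounded and $P_0|\bar\theta_t-\bar\theta_0|\le P_0|H_0\delta_t|\to0$. So Result 2 also gives $(P_t-P_0)\bar\theta_t/t\to P_0(\bar\theta_0s)$. Dividing (7) by $t$ and inserting the two limits proves (2). $\square$

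# 5 Covariate-adjusted importance, projection on a working model.

The identity of Section 3 also yields the formula in Theorem 2 of van der Laan (2005), under the regularity conditions below. Take $W_2=W$, let $V$ be a function of $W$, and let $\{m_\beta(V):\beta\in B\}$ be a working model with $B\subset\mathbb R^k$ compact. The least squares projection of $E_P(\bar\theta_P\mid V)$ on this model is given by a minimizer $\beta(P)$ of
$$M(P,\beta)=P(m_\beta^2-2m_\beta\bar\theta_P).$$
Put $D_0=\bar\theta_0+H_0R$, and let dots denote derivatives in $\beta$.

**Result 3** *Assume the conditions of Theorem 1. Suppose that $m_\beta$, $\dot m_\beta$ and $\ddot m_\beta$ are uniformly bounded and continuous in $\beta$, and that $M(P_0,\cdot)$ has a unique minimizer $\beta_0$, which is interior to $B$. Suppose also that*
$$c=P_0\{\ddot m_{\beta_0}(D_0-m_{\beta_0})-\dot m_{\beta_0}\dot m_{\beta_0}^\top\}$$
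*is invertible. Then, along the submodels (3), $\beta(P)$ is path-wise differentiable with canonical gradient $-c^{-1}\dot m_{\beta_0}(D_0-m_{\beta_0})$.*

**Proof.** Let $D_t=\bar\theta_0+\rho_tH_0R$, so that $D_t\to D_0$ in $L^2(P_0)$. For bounded $h=h(V)$, Result 1 applied to the outcome $hY$ gives
$$P_t(h\bar\theta_{P_t})=P_0(hD_0)+tP_0(s_thD_t).$$
Taking $h=m_\beta$ shows that $M(P_t,\cdot)\to M(P_0,\cdot)$ uniformly on $B$. Hence $\beta_t=\beta(P_t)\to\beta_0$, and $\beta_t$ is interior for small $t$.

Put $U(\beta)=P_0\{\dot m_\beta(D_0-m_\beta)\}$. Taking for $h$ the components of $\dot m_{\beta_t}$, the first order condition for $\beta_t$ becomes
$$0=U(\beta_t)+tP_0\{s_t\dot m_{\beta_t}(D_t-m_{\beta_t})\}.$$
Since $U(\beta_0)=0$ and $U$ is continuously differentiable with $\dot U(\beta_0)=c$, we have $U(\beta_t)=(c+o(1))(\beta_t-\beta_0)$. Therefore
$$\frac{\beta_t-\beta_0}{t}\to-c^{-1}P_0\{\dot m_{\beta_0}(D_0-m_{\beta_0})s\}.\qquad\square$$

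# 6 Conclusion

When the likelihood ratio is bounded above and below, the increment of marginal variable importance is exactly the integral of $\bar\theta_0+\rho H_0R$ against $P-P_0$. Along a submodel satisfying (3), the factor $\rho$ stays bounded and tends to one. If $IC^*$ has finite variance, these two observations prove that it is the efficient influence curve, both for a user supplied distribution of $W_1$ given $W_2$ and for the true one.
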